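# Power-Law Graphs Make Graph Neural Networks Agnostically Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that graph structure can decide whether a graph neural network (GNN) is learnable in polynomial time. We consider a GNN that applies two rounds of sum aggregation to $d$-dimensional Gaussian features, normalizes the result, and applies a readout. The law of a label given the aggregated feature is arbitrary, apart from a moment bound. On a random graph with power-law degrees, we give a polynomial-time algorithm that uses $d\cdot\mathrm{poly}(\ell/\varepsilon)$ nodes and reaches excess risk $\varepsilon$ against all two-layer ReLU readouts of total weight $\ell$, of any width. On regular graphs of the same average degree and without short cycles, no polynomial-time algorithm does this even against a single ReLU, unless worst-case lattice problems have efficient quantum algorithms. Ridge regression needs exponentially many nodes on every graph. We also show that deep smoothing restores polynomial-time learning on graphs such as tori. As a by-product, halfspaces and ReLUs are agnostically learnable with queries under the Gaussian distribution in time $\mathrm{poly}(d/\varepsilon)$. The best previous bound that we know of is $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$.

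## 1. Introduction

A GNN predicts the label of a node from features gathered along the edges of a graph. Nearby nodes gather many of the same features. The graph therefore controls both the input to each prediction and the dependence among the training examples.

Su & Wu (2025) asked whether, and how, graph structure affects the generalization of learning algorithms in GNNs. They studied linear aggregation followed by one ReLU, and compared stochastic gradient descent (SGD) with Ridge on power-law and regular graphs. In their analysis the two graph types are represented by prescribed rates of spectral decay. They left richer nonlinear models and random graph ensembles open.

**Existing Gap.** *A comparison of two algorithms does not determine what can be learned efficiently on a given graph.* For nonlinear readouts this is the main difficulty. With independent Gaussian samples and arbitrary labels, statistical query algorithms need complexity $d^{\mathrm{poly}(1/\varepsilon)}$ to come within $\varepsilon$ of the best single ReLU (Diakonikolas et al., 2021). Even when the learner may query any label it likes, the known running time is exponential in a power of $1/\varepsilon$ (Diakonikolas et al., 2024). This leads to the following question:

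> *Can the structure of a graph turn an intractable learning problem into a polynomial-time one? Which graphs do so, and which algorithms benefit?*

**Contribution.** We work in a model where a single node has the same distribution on every graph. Any difference between graphs must then come from the dependence among nodes. The results are as follows.

1. We introduce an algorithm, the *Brownian sieve*, and bound its excess risk for arbitrary labels (Theorem 4.2). It needs pairs of nodes whose correlations are spread over all of $[0,1]$. Given such pairs, it learns two-layer networks, and halfspaces under the 0–1 loss, in fully polynomial time (Theorem 4.3). This also resolves a question of Diakonikolas et al. (2024) on learning with queries (Corollary 4.4).
2. We separate power-law from regular graphs. Hubs of different sizes supply all the correlations that the sieve needs (Theorem 4.6). On regular graphs the same task is hard under a standard lattice assumption (Theorem 4.7). Ridge fails on both (Proposition 4.8).
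3. We show that smoothing can be a computational resource. On vertex-transitive graphs of polynomial growth, enough layers make the hard problem easy (Proposition 4.9).

The table shows the outcome for the single-ReLU benchmark at excess risk $c/d^2$. Starred entries rest on the lattice assumption.

| Algorithm | Power-law graph | Regular graph |
|---|---|---|
| Ridge, with any kernel | $e^{\Omega(d)}$ nodes | $e^{\Omega(d)}$ nodes |
| SGD on independent samples | not polynomial* | not polynomial* |
| Best algorithm | **polynomial** | not polynomial* |

## 2. Related Work

Three lines of work are relevant: the theory of GNNs, the excess risk of efficient algorithms, and learning from correlated examples.

**Theoretical Understanding of GNNs.** Zhang et al. (2020) and Awasthi et al. (2021) prove convergence of gradient methods when the labels come from a shallow teacher GNN. Chen et al. (2026) study the statistical risk of global risk minimization on one graph. Oono & Suzuki (2020) quantify over-smoothing, and Keriven (2022) shows that moderate smoothing can reduce risk. We keep the aggregate-then-readout model of Su & Wu (2025), but do not assume that the labels follow the network. Our proofs do not use their bounds.

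**Excess Risk of Learning Algorithms.** For linear regression, Ridge, SGD and gradient descent can be compared instance by instance (Wu et al., 2025). For two-layer networks, the statistical theory is classical (Barron, 1993; Bach, 2017), and computation is the obstacle. Fully polynomial algorithms were recently found for *positive* combinations of ReLUs (Diakonikolas et al., 2026; Zheng, 2026). They do not give arbitrarily small excess risk for arbitrary labels.

Our hardness proof uses the continuous learning-with-errors problem of Bruna et al. (2021). Periodic hard instances for independent samples are due to Song et al. (2021) and Diakonikolas et al. (2023). We add the observation that such instances survive aggregation on regular graphs.

The closest algorithmic result is the query learner of Diakonikolas et al. (2024). It takes time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\varepsilon)}$ for a ReLU or a halfspace. Its authors give evidence that proper learners cannot be fully polynomial, and leave the improper case open.

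**Learning from Correlated Examples.** Random walks on the hypercube help in learning DNFs and juntas (Bshouty et al., 2005; Arpe & Mossel, 2008; Cornacchia et al., 2026). Our algorithm builds on two known ideas.

- Examples that share a suffix measure the energy of a prefix (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). Gopalan et al. (2012) use prefixes and queries to learn functions of halfspaces from clean labels.
- A tensor can be compressed one site at a time (Cramer et al., 2010; Oseledets, 2011). Bakshi et al. (2025) give an agnostic version for quantum matrix product states.

The new step is to take as sites the *time increments of a Brownian path* ending at the input. Correlated nodes then become examples with a shared suffix, and a neuron becomes, approximately, a combination of product functions.

## 3. Preliminaries

This section fixes the notation and the learning problem.

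**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. For functions of standard Gaussian variables, $\|f\|$ is the $L^2$ norm and $\langle f,g\rangle=\mathbb E[fg]$. Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

Let $e_\omega(m)=e^{i\omega\cdot m}$. A *trigonometric polynomial* is a finite sum $p=\sum_k c_ke_{\omega_k}$ with distinct $\omega_k\in\mathbb R^d$. Its Barron-type norm is
$$\|p\|_{\mathcal B}=\sum_k|c_k|\,(1+|\omega_k|^2).$$
Running times count real arithmetic operations, Gaussian draws and symmetric eigendecompositions.

**Graph.** The graph is simple and undirected, with $n$ vertices and adjacency matrix $A$. Vertex $v$ has a feature $x_v\in\mathbb R^d$ and a label $y_v\in\mathbb R$.

**Graph Neural Networks.** The network performs $L$ rounds of sum aggregation with self-loops, and then normalizes. Let $g_v$ be row $v$ of $(A+I)^L$, scaled to unit length. Define
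$$m_v=\sum_u g_v[u]\,x_u,\qquad \rho_{uv}=g_u\cdot g_v\in[0,1].$$
The prediction at $v$ is $h(m_v)$, where $h$ is the readout.

**Assumption 3.1.** The features are independent $\mathcal N(0,I_d)$ vectors, independent of the graph.

**Assumption 3.2.** Given the graph and the features, the labels are independent, and $y_v\sim\mathsf P(\cdot\mid m_v)$ for one unknown kernel $\mathsf P$. Moreover, $\mathbb Ey_v^4\le1$.

Thus $m_v\sim\mathcal N(0,I_d)$ and $\mathbb E[m_um_v^\top]=\rho_{uv}I_d$. A known non-identity covariance can be removed by whitening.

**Learning Problem.** The learner sees the graph, the features and the labels. For a fresh example $m\sim\mathcal N(0,I_d)$, $y\sim\mathsf P(\cdot\mid m)$, define
$$F(m)=\mathbb E[y\mid m],\qquad \mathcal R(h)=\mathbb E(y-h(m))^2,\qquad \Delta(h;\mathcal F)=\mathcal R(h)-\inf_{f\in\mathcal F}\mathcal R(f).$$
No structure is assumed for $F$, and the output $h$ need not lie in the benchmark class $\mathcal F$.

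For upper bounds the benchmark is the class $\mathcal F_{r,\ell}$ of all finite sums
$$f(m)=\sum_i a_i\phi_i(W_im),\qquad \sum_i|a_i|\le\ell .$$
Here $W_i\in\mathbb R^{r\times d}$ has $\|W_i\|_{\mathrm{op}}\le1$, and $\phi_i:\mathbb R^r\to\mathbb R$ is $1$-Lipschitz with $|\phi_i(0)|\le1$.

The class $\mathcal F_{1,\ell}$ contains every network $\sum_ia_i\mathrm{ReLU}(w_i\cdot m+b_i)$ whose total weight $\sum_i|a_i|(|w_i|+|b_i|)$ is at most $\ell$. For larger $r$, each $\phi_i$ may be a network of any depth on $r$ linear features.

For lower bounds we use the readout of Su & Wu,
$$\mathcal F_{\mathrm{ReLU}}=\{\mathrm{ReLU}(\theta\cdot m):|\theta|\le1\}\subset\mathcal F_{1,1}.$$

## 4. Main Results

This section states the results and discusses their meaning. All proofs are in the appendices.

**Result Overview.** We first isolate a property of the correlations $\rho_{uv}$ that permits efficient learning. We then show that power-law graphs have this property, and that learning on regular graphs is hard. Finally, we show that depth can create the property.

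### 4.1 Excess Risk Profile of the Learning Algorithm

**Definition 4.1 (Ladder).** The *field* of a pair $(u,v)$ of distinct vertices is $\operatorname{supp}(g_u)\cup\operatorname{supp}(g_v)$. Given an integer $T\ge2$, the pair is at *scale* $j\in\{0,\dots,T-1\}$ if
$$j/T\le1-\rho_{uv}\le(j+1)/T .$$
A *$(T,N)$-ladder* consists of $N$ pairs at each scale, chosen from the graph alone, such that all $TN$ fields are disjoint.

**The Brownian Sieve.** For a path $B:[0,1]\to\mathbb R^d$, let $\xi_j=\sqrt T\,(B_{j/T}-B_{(j-1)/T})$. The algorithm learns matrices $U_1,\dots,U_{T-1}$ with orthonormal columns. These define features of the path by
$$\Phi_0=1,\qquad \Psi_j=\Phi_{j-1}\otimes(1,\xi_j),\qquad \Phi_j=U_j^\top\Psi_j .$$

Call two standard Brownian motions $B,B'$ *$s$-coupled* if they are independent up to time $s$ and have the same increments afterwards. Their endpoints have correlation $1-s$. The algorithm has three steps.

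1. *Learn the features.* Do the following for $j=1,\dots,T-1$. For each pair $(u,v)$ at scale $j$, draw $(1-\rho_{uv})$-coupled motions conditioned on $B_1=m_u$ and $B_1'=m_v$. Let $\hat S_j$ be the symmetric part of the average, over these pairs, of
$$y_uy_v\;\mathbf 1\{|\Phi_{j-1}(B)|\,|\Phi_{j-1}(B')|\le2T^6\}\;\Psi_j(B)\Psi_j(B')^\top .$$
The columns of $U_j$ are the eigenvectors of $\hat S_j$ with eigenvalue above $2/T^2$. If there are none, or more than $T^2$, stop and output $0$.
2. *Fit the coefficients.* For each pair $(u,v)$ at scale $0$, draw a Brownian motion conditioned on $B_1=m_u$. Let $\hat\theta$ be the average of $y_u\Phi_{T-1}(B)$.
3. *Predict.* Draw and fix independent Brownian bridges $\mathring B^1,\dots,\mathring B^N$. Output
$$\hat h(m)=\frac1N\sum_{i=1}^N\hat\theta^\top\Phi_{T-1}\big((tm+\mathring B^i_t)_{t\in[0,1]}\big).$$

Only the increments $\xi_j$ have to be sampled, and their conditional law is an explicit Gaussian. Training and prediction therefore take time $\mathrm{poly}(d,T,N)$.

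**Theorem 4.2 (Excess Risk Profile of the Sieve).** *Suppose Assumptions 3.1 and 3.2 hold and $|y|\le1$. Run the sieve on a $(T,N)$-ladder with $N\ge CT^{18}d$. With probability at least $1-1/T$,*
$$\|F-\hat h\|\le2,\qquad \langle F-\hat h,\hat h\rangle\ge-\frac2{\sqrt T},\qquad |\langle F-\hat h,e_\omega\rangle|\le\frac{4(1+|\omega|^2)}{\sqrt T}\quad\text{for all }\omega\in\mathbb R^d. \tag{1}$$
*On this event, for every real $f\in L^2$ and every trigonometric polynomial $p$,*
$$\mathcal R(\hat h)-\mathcal R(f)\le4\|f-p\|+\frac{8\|p\|_{\mathcal B}+4}{\sqrt T}. \tag{2}$$

The graph enters (2) only through the resolution $T$ of its ladder. The residual is nearly orthogonal to all low-frequency plane waves at once, although the algorithm never searches over directions. The cost is polynomial in the frequency, and this gives the next result.

**Theorem 4.3 (Agnostic Learning in Polynomial Time).** *Suppose Assumptions 3.1 and 3.2 hold. Let $r,\ell\ge1$ and $\varepsilon\in(0,1/2]$, and set*
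$$T=\lceil(r\ell/\varepsilon)^{Cr}\rceil,\qquad N=\lceil CT^{19}d\rceil .$$
*Given a $(T,N)$-ladder, each of the following can be computed in time $\mathrm{poly}(d,T)$ with probability at least $0.95$.*

*(a) A readout $\hat h$ with $\Delta(\hat h;\mathcal F_{r,\ell})\le\varepsilon$.*

*(b) If $y\in\{\pm1\}$, a classifier whose error exceeds that of the best Boolean function of $r$ halfspaces by at most $\varepsilon$.*

For fixed $r$ the algorithm is fully polynomial. There is no condition on the width, the signs or the conditioning of the benchmark network. The number of labels is linear in $d$, as is necessary even for linear targets.

A learner with query access can generate its own independent Gaussian pairs at every scale. The proofs use nothing else about a ladder, so we obtain the following.

**Corollary 4.4 (Learning with Queries).** *Given query access to a label function $y(\cdot)$ with $\mathbb Ey(m)^4\le1$, both guarantees of Theorem 4.3 are achievable with $d\,(r\ell/\varepsilon)^{O(r)}$ non-adaptive queries, in time polynomial in that number. In particular, halfspaces and ReLUs are agnostically learnable with queries under the Gaussian distribution in time $\mathrm{poly}(d/\varepsilon)$.*

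Diakonikolas et al. (2024) asked for a computational lower bound against improper query learners for these classes. Corollary 4.4 shows that no superpolynomial one exists.

### 4.2 Graph Structure and Learning Performance

**Power-law vs. Regular Graph.** We use the erased configuration model. Vertex $v$ receives $d_v$ half-edges, and these are matched uniformly at random. Loops are then deleted and parallel edges merged.

**Assumption 4.5 (Power-law Degrees).** There are constants $\beta>2$, $\kappa\in(0,1)$ and an integer $q\ge2$ such that:

- for each integer $k\in[q,n^\kappa]$, at least $\kappa nk^{-\beta}$ vertices have $d_v=k$;
- $\sum_vd_v^{1+\kappa}\le n/\kappa$.

For small $\kappa$, this holds with high probability when the degrees are independent with $\Pr(d_v=k)\asymp k^{-\beta}$ for $k\ge q$. The average degree is bounded, and can be $3$, for example.

**Theorem 4.6 (Power-law Graphs Are Easy).** *Let $L=2$, and suppose Assumptions 3.1, 3.2 and 4.5 hold. There is $C=C(q,\beta,\kappa)$ such that, if*
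$$n\ge d\,(r\ell/\varepsilon)^{Cr},$$
*then each guarantee of Theorem 4.3 is achievable in time $\mathrm{poly}(n)$. The success probability is at least $0.9$ over the graph, the data and the algorithm.*

To see the mechanism, take two low-degree vertices that share a hub of degree $a$. Suppose each also has a private hub of degree $b$. After two rounds their correlation is about $a/(a+b)$. A power law makes every pair of hub sizes polynomially frequent, so every scale of the ladder is populated.

For the lower bound, the *lattice assumption* states that no polynomial-time quantum algorithm solves GapSVP, the decision version of the shortest vector problem, within polynomial approximation factors on all lattices.

**Theorem 4.7 (Regular Graphs Are Hard).** *Consider $D$-regular graphs on $n=\mathrm{poly}(d)$ vertices, generated in polynomial time, and a depth $L\ge0$ with $(D+1)^L\le\mathrm{poly}(d)$. Suppose each graph is vertex-transitive or has girth greater than $2L$. Under the lattice assumption, no polynomial-time learner achieves*
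$$\Delta(\hat h;\mathcal F_{\mathrm{ReLU}})\le c\,d^{-2}(D+1)^{-4L}$$
*with probability $2/3$ for every label kernel supported on $[-1,1]$. The output may be any efficiently evaluable function.*

Take $L=2$, $D=3$ and $\varepsilon=c'/d^2$ for a small constant $c'$. Theorems 4.6 and 4.7 then concern the same architecture, test distribution and benchmark, on graphs of the same size and average degree. One problem is solvable in polynomial time and the other is not.

The case $L=0$ is learning from independent examples. So an algorithm that sees only independent draws of $(m,y)$, such as SGD with fresh samples, gains nothing from a power-law graph. For Ridge the failure is unconditional.

**Proposition 4.8 (Ridge Fails on Every Graph).** *Fix any graph and depth. Suppose $\hat h$ lies in a subspace of $L^2$ of dimension at most $n$ that is chosen without seeing the labels. For large $d$, there are noiseless labels in $[-1,1]$ for which*
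$$\mathbb E\,\Delta(\hat h;\mathcal F_{\mathrm{ReLU}})\ge c\,d^{-2}-4ne^{-d/16}.$$

This covers Ridge with any label-independent kernel and any tuning of the penalty. It also covers SGD from zero on any model that is linear in its parameters.

### 4.3 Linear GNNs and Over-smoothing

Over-smoothing makes the representations of adjacent nodes nearly equal. Along a path in the graph, the correlation with the starting node then falls from $1$ to $0$ in small steps. This produces a ladder.

**Proposition 4.9 (Effect of Stacking GNN Layers).** *Let the graph be connected and vertex-transitive, with at most $(2s+1)^p$ vertices in each ball of radius $s$. There is a constant $C_p$ such that, if*
$$L\ge C_pT^3\qquad\text{and}\qquad n\ge C_pL^{2p}TN,$$
*then a $(T,N)$-ladder can be found in time $\mathrm{poly}(n)$.*

Cycles and tori of fixed dimension are examples. On the cycle, excess risk $d^{-3}$ against one ReLU is hard for $L\le(\log d)/5$, by Theorem 4.7. It is achievable in polynomial time for suitable $L,n=\mathrm{poly}(d)$, by Proposition 4.9 and Theorem 4.3. The condition on $n$ requires that smoothing has not yet spread over the whole graph.

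## 5. Conclusion and Discussion

### 5.1 Conclusion

Graph structure can change the computational complexity of learning a GNN. With two rounds of sum aggregation, power-law graphs permit fully polynomial agnostic learning of two-layer readouts. Under the lattice assumption, regular graphs without short cycles do not. The gain also depends on the algorithm: it comes from comparing the labels of correlated nodes, and neither Ridge nor SGD on independent samples obtains it.

### 5.2 Future Work

The results concern Gaussian features that are independent of the graph, and labels that depend on one linearly aggregated feature. Theorem 4.6 uses sum aggregation. Its proof does not extend to degree-normalized aggregation, which suppresses hubs. The polynomial exponents are large, and we make no empirical claim. It remains open whether a gradient method with a pairwise loss can match the sieve, and whether correlations at every scale are necessary.

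## A. Excess Risk of the Sieve

This appendix proves Theorem 4.2.

### A.1 Preliminary and Useful Lemmas

The fields of a ladder are disjoint, so the data of different pairs are independent. At step $j$ we condition on $U_1,\dots,U_{j-1}$, which depend only on earlier scales.

For a Brownian motion the $\xi_j$ are independent standard Gaussians. By induction, the entries of $\Psi_j$ are orthonormal functions of $\xi_1,\dots,\xi_j$, and so are the entries of $\Phi_j$. If some $U_j$ has no columns, we regard all later features as empty vectors. This gives the same output $0$.

Let $\mathcal A_s$ be the $\sigma$-algebra of the increments of $B$ after time $s$. For $s\ge j/T$, define
$$\mu_{j,s}=\mathbb E[F(B_1)\Psi_j(B)\mid\mathcal A_s],\qquad S_j(s)=\mathbb E[\mu_{j,s}\mu_{j,s}^\top].$$

**Lemma A.1.** *A pair with $1-\rho_{uv}=s\ge j/T$ satisfies*
$$\mathbb E[y_uy_v\Psi_j(B)\Psi_j(B')^\top]=S_j(s).$$
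*Moreover, $\operatorname{tr}S_j(s)\le1$, and $S_j(s)\succeq S_j(s')$ whenever $s\le s'$.*

*Proof.* The pair $(m_u,m_v)$ has the law of the endpoints of $s$-coupled motions. Hence the sampled paths are, unconditionally, $s$-coupled motions. Given the paths, the two labels are independent with means $F(B_1)$ and $F(B_1')$. Given $\mathcal A_s$, the two paths are independent and identically distributed. This proves the identity.

Since $\Psi_j$ is independent of $\mathcal A_s$, its entries remain orthonormal given $\mathcal A_s$. Bessel's inequality gives $|\mu_{j,s}|^2\le\mathbb E[F(B_1)^2\mid\mathcal A_s]\le1$.

Finally, $\mathcal A_{s'}\subset\mathcal A_s$, so $\mu_{j,s'}=\mathbb E[\mu_{j,s}\mid\mathcal A_{s'}]$. Jensen's inequality gives the ordering. ∎

**Lemma A.2.** *With probability at least $1-1/(2T)$, the following holds for all $1\le j\le T-1$. The matrix $U_j$ has at most $T^2$ columns, and every complex vector $z$ with $U_j^\top z=0$ satisfies*
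$$\mathbb E\,|z^\top\mu_{j,(j+1)/T}|^2\le3|z|^2/T^2. \tag{3}$$

*Proof.* Assume inductively that $\Phi_{j-1}$ has at most $T^2$ entries. Let $\bar S_j$ be the average of $S_j(1-\rho_{uv})$ over the pairs at scale $j$. We show that $\|\hat S_j-\bar S_j\|_{\mathrm{op}}\le T^{-2}$.

For one pair, write $\Phi=\Phi_{j-1}(B)$ and $\Phi'=\Phi_{j-1}(B')$. The four vectors $\Phi,\Phi',\xi_j,\xi_j'$ are independent, because $1-\rho_{uv}\ge j/T$.

Fix a real unit vector $z$, and reshape it into a matrix $Z$ with $z^\top\Psi_j(B)=\Phi^\top Z(1,\xi_j)$. Given $\Phi$, this variable is Gaussian with second moment $|Z^\top\Phi|^2\le|\Phi|^2$. The same holds for $B'$. Together with $|y_uy_v|\le1$, this has two consequences.

First, the truncation changes the mean of each summand of $z^\top\hat S_jz$ by at most
$$\mathbb E\big[|\Phi||\Phi'|\,\mathbf 1\{|\Phi||\Phi'|>2T^6\}\big]\le\frac{\mathbb E|\Phi|^2\,\mathbb E|\Phi'|^2}{2T^6}\le\frac1{2T^2}.$$
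Thus $\|\mathbb E\hat S_j-\bar S_j\|_{\mathrm{op}}\le1/(2T^2)$.

Second, each truncated summand has sub-exponential norm at most $CT^6$. Bernstein's inequality gives
$$\Pr\Big(|z^\top(\hat S_j-\mathbb E\hat S_j)z|>\frac1{4T^2}\Big)\le2e^{-cN/T^{16}}.$$
Take a union bound over a $1/4$-net of the sphere with at most $9^{T^2(d+1)}$ points. For $N\ge CT^{18}d$, this yields $\|\hat S_j-\mathbb E\hat S_j\|_{\mathrm{op}}\le1/(2T^2)$, except with probability $1/(2T^2)$.

On this event each column $z$ of $U_j$ has $z^\top\bar S_jz>T^{-2}$. Since $\bar S_j\succeq0$ has trace at most $1$, there are at most $T^2$ columns. If $z$ is real and $U_j^\top z=0$, then Lemma A.1 gives
$$z^\top S_j\big((j+1)/T\big)z\le z^\top\bar S_jz\le3|z|^2/T^2.$$
For complex $z$, add the bounds for its real and imaginary parts. A union bound over $j$ finishes the proof. ∎

The next lemma is the main step. It shows that the discarded directions carry little correlation between $F$ and any plane wave. We view $F$ and $e_\omega$ as functions of $\xi_1,\dots,\xi_T$ through $B_1$. Let $\Pi$ be the orthogonal projection onto the span of the entries of $\Phi_{T-1}$.

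**Lemma A.3.** *On the event of Lemma A.2, for every $\omega\in\mathbb R^d$,*
$$|\langle F-\Pi F,e_\omega\rangle|\le\frac{|\omega|^2+2|\omega|+\sqrt3}{\sqrt T}.$$

*Proof.* Put $\lambda=|\omega|^2/T$. The plane wave factors as $e_\omega=E_1\cdots E_T$, where $E_j=e^{i\omega\cdot\xi_j/\sqrt T}$ has modulus one. The projection of $E_j$ onto affine functions of $\xi_j$ is $\tilde E_j=e^{-\lambda/2}(1+i\omega\cdot\xi_j/\sqrt T)$. Hence
$$\|E_j-\tilde E_j\|^2=1-e^{-\lambda}(1+\lambda)\le\lambda^2,\qquad \|E_j-e^{-\lambda/2}\|^2=1-e^{-\lambda}\le\lambda. \tag{4}$$

Let $P_j$ be the orthogonal projection onto the functions $\Phi_j^\top g(\xi_{j+1},\dots,\xi_T)$, where $g$ ranges over square-integrable vector functions. Define $Q_j$ in the same way from $\Psi_j$. The ranges are nested:
$$I=P_0\succeq Q_1\succeq P_1\succeq\dots\succeq Q_{T-1}\succeq P_{T-1}\succeq\Pi .$$
So the consecutive differences are mutually orthogonal projections whose sum is $I-\Pi$. We have $\langle F-\Pi F,e_\omega\rangle=\langle F,(I-\Pi)e_\omega\rangle$ and $\|F\|\le1$.

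By the product structure,
$$P_je_\omega=(v_j^\top\Phi_j)\,E_{j+1}\cdots E_T,\qquad v_j=\mathbb E[\Phi_jE_1\cdots E_j],\qquad |v_j|\le1.$$
We treat the three kinds of difference in turn.

*Linearization.* We have
$$(P_{j-1}-Q_j)e_\omega=(v_{j-1}^\top\Phi_{j-1})(E_j-\tilde E_j)E_{j+1}\cdots E_T.$$
These functions are orthogonal, and each has norm at most $\lambda$ by (4). Their total contribution is at most $\lambda\sqrt T=|\omega|^2/\sqrt T$.

*Discarded directions.* We have
$$(Q_j-P_j)e_\omega=(z_j^\top\Psi_j)E_{j+1}\cdots E_T$$
for vectors $z_j$ with $U_j^\top z_j=0$. Orthogonality gives $\sum_j|z_j|^2\le\|e_\omega\|^2=1$. Split this function as $\alpha_j+\alpha_j'$, where
$$\alpha_j=e^{-\lambda/2}(z_j^\top\Psi_j)E_{j+2}\cdots E_T,\qquad \alpha_j'=(z_j^\top\Psi_j)(E_{j+1}-e^{-\lambda/2})E_{j+2}\cdots E_T .$$

The function $\alpha_j'$ lies in the range of $Q_j-P_j$, and its norm is at most $\sqrt\lambda\,|z_j|$. Therefore $\|\sum_j\alpha_j'\|\le\sqrt\lambda$.

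The product $E_{j+2}\cdots E_T$ is $\mathcal A_{(j+1)/T}$-measurable and has modulus one. By (3),
$$|\langle F,\alpha_j\rangle|\le\mathbb E|z_j^\top\mu_{j,(j+1)/T}|\le\sqrt3\,|z_j|/T.$$
By Cauchy–Schwarz, these terms sum to at most $\sqrt{3/T}$.

*Last increment.* The function $(P_{T-1}-\Pi)e_\omega=(v_{T-1}^\top\Phi_{T-1})(E_T-e^{-\lambda/2})$ has norm at most $\sqrt\lambda$.

Adding the contributions proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Condition on matrices $U_j$ that satisfy Lemma A.2. Write $\Phi=\Phi_{T-1}$ and $\theta_*=\mathbb E[F(B_1)\Phi]$. Then $\Pi F=\theta_*^\top\Phi$ and $|\theta_*|\le1$.

Define $\bar\Phi(m)=\mathbb E[\Phi\mid B_1=m]$ and $h=\theta_*^\top\bar\Phi$. Since $F$ and $e_\omega$ depend only on $B_1$,
$$\langle F-h,e_\omega\rangle=\langle F-\Pi F,e_\omega\rangle,\qquad \langle F-h,h\rangle=|\theta_*|^2-\|h\|^2\ge0. \tag{5}$$
The last inequality is Jensen's. Expanding the squares, it implies $\|F-h\|\le1$ and $\|F-2h\|\le1$.

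Let $\hat\Phi(m)$ be the average over bridges in step 3. It is an unbiased estimate of $\bar\Phi(m)$, and
$$\hat h-h=(\hat\theta-\theta_*)^\top\hat\Phi+\theta_*^\top(\hat\Phi-\bar\Phi).$$
The bridges are independent of $\hat\theta$. By Jensen's inequality and orthonormality, the first term has expected squared norm at most $\mathbb E|\hat\theta-\theta_*|^2\le T^2/N$. The second has expected squared norm at most $1/N$. Markov's inequality gives $\|\hat h-h\|\le T^{-1/2}$, except with probability $1/(2T)$.

The first bound in (1) follows at once. The second follows from
$$\langle F-\hat h,\hat h\rangle=\langle F-h,h\rangle+\langle F-2h,\hat h-h\rangle-\|\hat h-h\|^2 .$$
The third follows from Lemma A.3 and (5), because $|\omega|^2+2|\omega|+\sqrt3+1\le4(1+|\omega|^2)$.

By (1), every real $f\in L^2$ and trigonometric polynomial $p$ satisfy
$$|\langle F-\hat h,f\rangle|\le2\|f-p\|+4\|p\|_{\mathcal B}/\sqrt T. \tag{6}$$
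Bound (2) now follows from the identity
$$\mathcal R(\hat h)-\mathcal R(f)=2\langle F-\hat h,f-\hat h\rangle-\|f-\hat h\|^2. \tag{7}$$
∎

## B. Agnostic Learning of the Readout

This appendix proves Theorem 4.3. We begin with an approximation lemma.

**Lemma B.1.** *For every $f\in\mathcal F_{r,\ell}$ with $\ell\ge1$, and every $\eta\in(0,1/2]$, there is a trigonometric polynomial $p$ with*
$$\|f-p\|\le\eta,\qquad \|p\|_{\mathcal B}\le(r\ell/\eta)^{Cr}.$$

*Proof.* It suffices to approximate one term $\phi(Wm)$ to accuracy $\delta=\eta/\ell$. Put $R=8\sqrt r/\delta$. Let $\tau$ be the triangle wave of period $4R$ that equals the identity on $[-R,R]$, and apply it coordinatewise.

We have $|z-\tau(z)|\le2(|z|-R)_+\le2z^2/R$. Each coordinate of $Wm$ is a centered Gaussian of variance at most one. Hence
$$\|\phi(Wm)-\phi(\tau(Wm))\|\le\sqrt{12r}/R\le\delta/2.$$

The function $\phi\circ\tau$ is periodic, $1$-Lipschitz, and bounded by $1+R\sqrt r$. The Fejér kernel of order $M$ is a probability density on $[-\pi,\pi]$ bounded by $\pi/(2Mt^2)$. After rescaling to period $4R$, its second moment is at most $4R^2/M$.

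Convolving in every coordinate therefore changes $\phi\circ\tau$ by at most $2R\sqrt{r/M}$, uniformly. This is at most $\delta/2$ for $M=\lceil16R^2r/\delta^2\rceil$.

The result has at most $(2M)^r$ terms. Its coefficients are at most $1+R\sqrt r$, and its frequencies have norm at most $M\sqrt r$. Composing with $W$ does not increase the frequencies. ∎

**Proof of Theorem 4.3(a).** Clip the labels to $[-b,b]$ with $b=2/\sqrt\varepsilon$. Let $\bar F$ be the regression function of the clipped labels. Then
$$\|F-\bar F\|^2\le\mathbb E[y^2\mathbf 1\{|y|>b\}]\le b^{-2}.$$
Run the sieve on the clipped labels divided by $b$, and let $\hat h$ be $b$ times its output.

For $f\in\mathcal F_{r,\ell}$, take $p$ from Lemma B.1 with $\eta=\varepsilon/(16b)$. By (7), and then by (1) and (6),
$$\mathcal R(\hat h)-\mathcal R(f)\le\|F-\bar F\|^2+2\langle\bar F-\hat h,f-\hat h\rangle\le\frac1{b^2}+4b\eta+\frac{8b\|p\|_{\mathcal B}+4b^2}{\sqrt T}.$$
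The first two terms on the right equal $\varepsilon/4$ each. The last is at most $\varepsilon/2$ by the choice of $T$. ∎

**Proof of Theorem 4.3(b).** Let $f$ be a Boolean function of $r$ halfspaces with unit normals. Replace each sign by a ramp that is linear on $[-\delta,\delta]$. Replace the Boolean function by its multilinear extension.

The result lies in $\mathcal F_{r,r/\delta}$, and its squared distance from $f$ is at most $4r\delta$. Take $\delta=c\varepsilon^2/r$ and apply Lemma B.1. Then $f$ is within $\varepsilon/16$ of a trigonometric polynomial whose $\mathcal B$-norm is at most $\Lambda=(r/\varepsilon)^{Cr}$.

We boost by relabeling, following Kalai & Kanade (2009) and Feldman's distribution-specific agnostic boosting (ICS 2010). Split the ladder into $J=\lceil32/\varepsilon^2\rceil$ ladders. Each is large enough for Theorem 4.2.

Start from $H_0=0$. In round $i=0,\dots,J-1$, let $\pi_i$ be $H_i$ clipped to $[-1,1]$, and let $s_i=\operatorname{sign}(H_i)\in\{\pm1\}$. On a fresh ladder, do the following.

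- Run the sieve with the labels $y^{(i)}=(y-\pi_i(m))/2\in[-1,1]$, and call its output $h_i$.
- Use the first node of each scale-$0$ pair to estimate $c_i=\mathbb E[y^{(i)}s_i(m)]$ by $\hat c_i$, and to estimate the error of $s_i$.
- Set $H_{i+1}=H_i+h_i+\hat c_is_i$.

Given the earlier rounds, the new labels satisfy Assumption 3.2. By Theorem 4.2 and Hoeffding's inequality, with probability at least $1-2J/T\ge0.95$, every round satisfies (1) and has both estimates accurate to $T^{-1/2}$.

Let $\psi(z)=z^2/2$ for $|z|\le1$, and $\psi(z)=|z|-1/2$ otherwise. Define the potential
$$V(H)=\mathbb E[\psi(H(m))-yH(m)].$$
Then $V(0)=0$ and $V\ge-1/2$. The derivative $\psi'$ is the clipping map, which is $1$-Lipschitz. Using the second bound in (1),
$$\begin{aligned}V(H_{i+1})-V(H_i)&\le-2\,\mathbb E[y^{(i)}(h_i+\hat c_is_i)]+\|h_i\|^2+\hat c_i^2\\&\le-\|h_i\|^2-c_i^2+5/\sqrt T.\end{aligned}$$
So some round has $\|h_i\|^2+c_i^2\le1/(2J)+5/\sqrt T\le1/J$.

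We have $\pi_i\cdot(f-s_i)\le0$ pointwise. For that round, (6) gives
$$\begin{aligned}\Pr(s_i\ne y)-\Pr(f\ne y)&=\tfrac12\mathbb E[y(f-s_i)]\le\mathbb E[y^{(i)}(f-s_i)]\\&\le\mathbb E[(y^{(i)}-h_i)f]+\|h_i\|+|c_i|\\&\le\varepsilon/8+4\Lambda/\sqrt T+\sqrt{2/J}\le\varepsilon/2.\end{aligned}$$
Output the $s_i$ with the smallest estimated error. This selection costs at most $2/\sqrt T\le\varepsilon/2$. ∎

## C. Proof of the Effect of Graph Structure

### C.1 Power-law Graphs

The first lemma reduces finding a ladder to counting pairs.

**Lemma C.1.** *Suppose each scale contains $KTN$ pairs whose fields are disjoint from one another and have at most $K$ vertices. Then a greedy search finds a $(T,N)$-ladder.*

*Proof.* For each scale, choose $N$ pairs one at a time. Require each field to have at most $K$ vertices and to avoid all fields chosen earlier. Before any choice, fewer than $KTN$ vertices are covered. So one of the $KTN$ pairs at the current scale is still available. ∎

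**Lemma C.2.** *Let $L=2$ and suppose Assumption 4.5 holds. There is $C=C(q,\beta,\kappa)$ such that, if $n\ge T^CN$, the greedy search finds a $(T,N)$-ladder with probability at least $1-1/T$.*

*Proof.* Put $k=3q^2T$ and $K=4k$. Constants in this proof may depend on $q,\beta,\kappa$.

*A tree for each scale.* Take integers $a,b\ge q$ with $a+b=k$, and define a tree as follows.

- The root $o$ has degree $a$.
- Two neighbors $u,v$ of the root have degree $q$.
- Each of $u,v$ has one further neighbor of degree $b$, and $q-2$ further neighbors of degree $q$.

Call these $2q+1$ vertices *inner*. All other vertices are leaves, and the tree has at most $3k$ edges. A *copy* is a subgraph isomorphic to this tree whose inner vertices have no other edges in the graph.

Row $u$ of $(A+I)^2$ depends only on the edges at $u$ and at its neighbors, which are all inner. In a copy, this row equals $q+1$ at $u$, $2$ at the neighbors of $u$, and $1$ at tree distance two. Its squared norm is
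$$(q+1)^2+4q+(a-1)+(b-1)+(q-2)(q-1)=k+2q^2+3q+1.$$
The same holds for $v$. The two rows overlap at $u$, at $v$, at $o$, and at the other $a-2$ neighbors of $o$. Their inner product is $2(q+1)+4+(a-2)$. Therefore
$$\rho_{uv}=\frac{a+2q+4}{k+2q^2+3q+1}.$$

As $a$ runs from $q$ to $k-q$, this value increases in steps smaller than $1/T$. It starts at most $1/T$ and ends at least $1-1/T$. So each scale is attained by some $a$. The field of $(u,v)$ lies inside the copy, and has at most $K$ vertices.

*Many disjoint copies.* Reveal the matching one edge at a time. Call a vertex *touched* once it has been chosen as a root or has a matched half-edge.

An *attempt* chooses an untouched root of degree $a$. It then matches the half-edges of the inner vertices in breadth-first order. It stops and fails if a partner belongs to a touched vertex, or if a vertex meant to be inner has the wrong degree. Make $\lfloor nk^{-C_1}\rfloor$ attempts for each scale. In total, at most $4kTnk^{-C_1}\le nk^{2-C_1}$ vertices are touched.

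Let $S=\sum_vd_v$, so that $\kappa q^{-\beta}n\le S\le n/\kappa$. By Hölder's inequality, any $M$ vertices have total degree at most $(n/\kappa)^{1/(1+\kappa)}M^{\kappa/(1+\kappa)}$. Choose $C_1$ so large that, throughout the process,

- fewer than $\kappa nk^{-\beta}/2$ vertices are touched, and
- their total degree is at most $S/(12k)$.

For large $C$ we have $k\le n^\kappa$. Then at least $\kappa nk^{-\beta}/2$ untouched vertices of each degree in $[q,k]$ always remain.

Each partner is uniform among fewer than $S$ half-edges. So each of the $2q$ steps that must reach an inner vertex succeeds with conditional probability at least $\kappa^2k^{-\beta}/2$. Each step that must reach a leaf succeeds with conditional probability at least $1-1/(12k)$. Whatever the past, an attempt succeeds with probability at least
$$\tfrac34\,(\kappa^2k^{-\beta}/2)^{2q}\ge k^{-C_2}.$$

The number of successes at each scale thus dominates a binomial variable. For $n\ge T^CN$ its mean is at least $2KTN$. By Chernoff's bound, every scale has at least $KTN$ successes, except with probability $Te^{-KTN/4}\le1/T$.

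Successful attempts give vertex-disjoint copies, and erasing loops and parallel edges does not change them. Lemma C.1 completes the proof. ∎

**Proof of Theorem 4.6.** Take $T$ and $N$ from Theorem 4.3. The assumed bound on $n$ gives $n\ge T^CN$. Lemma C.2 then supplies a ladder, computed from the graph alone, with probability at least $0.95$. Apply Theorem 4.3. ∎

### C.2 Regular Graphs

We use the main hardness theorem of Bruna et al. (2021), rescaled to standard Gaussian inputs. In their notation the parameters below are $\gamma=6\sqrt{d/(2\pi)}\ge2\sqrt d$ and $\beta=\sigma/\sqrt{2\pi}$.

**Fact C.3 (Continuous LWE).** *Let $\sigma\in(0,1]$ with $1/\sigma\le\mathrm{poly}(d)$. Consider polynomially many samples $(x,\varphi)$ with independent $x\sim\mathcal N(0,I_d)$ and $\varphi\in\mathbb R/2\pi\mathbb Z$, drawn in one of two ways.*

- *Planted: $\varphi=6\sqrt d\;w\cdot x+\sigma\zeta$. Here $w$ is one uniformly random unit vector, and the $\zeta$ are independent standard Gaussians.*
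- *Null: each $\varphi$ is uniform and independent of everything else.*

*Under the lattice assumption, no polynomial-time test distinguishes the two cases with constant advantage.*

**Lemma C.4.** *There are absolute constants $c_0,\Omega_0>0$ with the following property. Let $F(m)=-\alpha\cos(\Omega\,w\cdot m)$, where $|w|=1$, $\alpha\in[1/2,1]$ and $\Omega\ge\Omega_0$. Then some $f\in\mathcal F_{\mathrm{ReLU}}$ has $\mathcal R(f)\le\mathcal R(0)-c_0\Omega^{-4}$.*

*Proof.* Three integrations by parts give
$$\int_0^\infty ze^{-z^2/2}\cos(\Omega z)\,dz=-\Omega^{-2}+O(\Omega^{-3}).$$
For large $\Omega$, the number $t=\langle F,\mathrm{ReLU}(w\cdot m)\rangle$ therefore satisfies $c\,\Omega^{-2}\le t\le1/2$. The function $f=\mathrm{ReLU}(2t\,w\cdot m)$ has
$$\mathcal R(0)-\mathcal R(f)=2\langle F,f\rangle-\|f\|^2=2t^2. \qquad∎$$

**Proof of Theorem 4.7.** Let $\tilde G=(A+I)^L$ and $\sigma=(D+1)^{-L}$. The matrix $\tilde G$ has integer entries, and $\|\sigma\tilde G\|_{\mathrm{op}}\le1$.

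All its rows have the same norm $Z\in[1,1/\sigma]$. This is clear for a vertex-transitive graph. If the girth exceeds $2L$, then the squared norm $((A+I)^{2L})_{vv}$ equals the corresponding count of closed walks in the $D$-regular tree.

*The reduction.* Given $n$ samples $(x_u,\varphi_u)$, use the $x_u$ as node features. Draw $\nu\sim\mathcal N(0,I-\sigma^2\tilde G\tilde G^\top)$ and set
$$y_v=-\cos\Big(\sum_u\tilde G_{vu}\varphi_u+\nu_v\Big).$$
This is well defined because the coefficients are integers.

In the planted case the argument of the cosine is, modulo $2\pi$,
$$\Omega\,w\cdot m_v+(\sigma\tilde G\zeta+\nu)_v,\qquad \Omega=6\sqrt d\,Z.$$
The vector $\sigma\tilde G\zeta+\nu$ is standard Gaussian and independent of the features. The frequency $\Omega$ is the same at every vertex. Hence Assumption 3.2 holds exactly, with
$$F(m)=-e^{-1/2}\cos(\Omega\,w\cdot m).$$

*The test.* Put $\varepsilon=c_0\Omega^{-4}/2$, which is at least $c\,d^{-2}(D+1)^{-4L}$. Run the supposed learner, and clip its predictions to $[-1,1]$. Clipping does not increase the risk. We enforce the polynomial time bounds, and predict $0$ if they are exceeded.

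To generate an independent test example $(m,y)$, repeat the reduction with fresh samples and keep the first vertex. With $O(\varepsilon^{-2})$ test examples, we estimate
$$\mathbb E[y^2-(y-\hat h(m))^2]$$
to within $\varepsilon/3$ with probability $0.99$.

In the planted case this quantity is at least $\varepsilon$ with probability $2/3$, by Lemma C.4. In the null case the test phase is uniform and independent of $m$, because $\tilde G_{11}$ is a nonzero integer. Then $\mathbb E[y\mid m]=0$, and the quantity is at most $0$.

Thresholding at $\varepsilon/2$ distinguishes the two cases with constant advantage. This contradicts Fact C.3. ∎

### C.3 Ridge

**Proof of Proposition 4.8.** Let $M=\lfloor e^{d/16}\rfloor$. Two uniform vectors in $\{\pm d^{-1/2}\}^d$ have $|w\cdot w'|>1/2$ with probability at most $2e^{-d/8}$. By a union bound, there are unit vectors $w_1,\dots,w_M$ with $|w_i\cdot w_k|\le1/2$ for all $i\ne k$.

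Let $F_i(m)=-\cos(\sqrt d\,w_i\cdot m)$. For $i\ne k$,
$$0\le\langle F_i,F_k\rangle=\tfrac12\big(e^{-d|w_i-w_k|^2/2}+e^{-d|w_i+w_k|^2/2}\big)\le e^{-d/2}.$$
So the Gram matrix of the $F_i$ has operator norm at most $2$.

Let $P$ be the projection onto the learner's subspace. It has rank at most $n$, so $\sum_i\|PF_i\|^2\le2n$. The law of $P$ does not depend on the labels. Hence some $i$ has $\mathbb E\|PF_i\|^2\le2n/M\le4ne^{-d/16}$.

For the labels $y=F_i(m)$ we have $\mathcal R(\hat h)\ge\mathcal R(0)-\|PF_i\|^2$. Lemma C.4 with $\Omega=\sqrt d$ completes the proof. ∎

## D. Stacking GNN Layers

**Proof of Proposition 4.9.** Let $D$ be the degree, so that $D+1\le3^p$. Put $W=(A+I)/(D+1)$ and $r_k=(W^k)_{uu}$. By transitivity, $r_k$ does not depend on $u$.

Every row of $W^L$ has squared norm $r_{2L}$. Each row is a probability vector on at most $(2L+1)^p$ vertices, so $r_{2L}\ge(2L+1)^{-p}$.

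Each eigenvalue $\lambda$ of $W$ satisfies $\lambda\le1$ and $1+\lambda\ge2/(D+1)$. Thus $2(1-\lambda)\le(D+1)(1-\lambda^2)$. Jensen's inequality for the spectral measure at $u$ gives $r_{2L+2}\ge r_{2L}^{1+1/L}$. Therefore
$$\sum_{v\sim u}|g_u-g_v|^2=2(D+1)\,\frac{r_{2L}-r_{2L+1}}{r_{2L}}\le(D+1)^2\,\frac{r_{2L}-r_{2L+2}}{r_{2L}}\le\frac{9^p\,p\log(2L+1)}{L}.$$
For $L\ge C_pT^3$, adjacent vertices thus satisfy $|g_u-g_v|\le1/T$.

The graph is connected and larger than a ball of radius $2L$. So each vertex $u$ starts a shortest path $u=u_0,u_1,\dots,u_{2L+1}$. Along this path, $1-\rho_{uu_i}$ goes from $0$ to $1$ and changes by at most $1/T$ per step. Hence every scale contains a pair $(u,u_i)$ with $i\ge1$.

The field of this pair has at most $K=2(2L+1)^p$ vertices, and lies within distance $3L+1$ of $u$. A maximal set of vertices at pairwise distance greater than $6L+2$ has at least $n/(12L+5)^p\ge KTN$ members. Pairs started from different members have disjoint fields. Lemma C.1 now gives the ladder. ∎
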